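# Phase retrieval from two defocused images for analytic waves in a circular diaphragm

Claude

*Autonomous unpublished manuscript*

We prove that two images of a coherent paraxial wave, taken behind a circular diaphragm at *any* two different values of the defocusing, determine the wave up to a constant phase, with one exception: a symmetric vortex cannot be told from its mirror image. The *a priori* information used is that the wavefunction in the Fraunhofer plane is real analytic on the closed diaphragm, as it is for every bounded object imaged with polynomial aberrations. The object need not be weak, and the wave may have zeros and vortices. A merely smooth wavefunction, vanishing to infinite order at neither end of some diameter, is determined up to a constant phase among the smooth ones unless it agrees with a symmetric vortex to infinite order on the rim.

## INTRODUCTION

A detector records the modulus of a wave and discards its phase. The simplest remedy available in a microscope or a telescope is to change the focus and record a second image. In the paraxial approximation, with a circular diaphragm in the Fraunhofer plane, the image wavefunction is

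$$h(x,t)=\int_{|y|\le 1}\exp(ix\cdot y-it|y|^2)\,g(y)\,dy,\qquad x\in\mathbb R^2. \tag{1}$$

Here $t$ is proportional to the defocusing, and $g$ is the wavefunction in the Fraunhofer plane, aberrations included. The reconstruction methods of Misell¹ and Gonsalves² rely on two such images carrying enough information.

The one-dimensional uniqueness problem was studied by Hoenders,³ who combined Walther's flipping of zeros⁴ with the analyticity of $g$, and by Drenth, Huiser, and Ferwerda.⁵ Hoenders left open the two-dimensional problem, which is the one that micrographs pose.

In two dimensions uniqueness cannot hold without exception. Write $y=\rho(\cos\phi,\sin\phi)$ and put

$$g_1=e^{-ix_0\cdot y}f(\rho)\,Y(\phi),\qquad g_2=e^{-ix_0\cdot y}f(\rho)\,\overline{Y(\phi)},\qquad Y=\alpha e^{im\phi}+\beta e^{-im\phi}, \tag{2}$$

where $x_0\in\mathbb R^2$, $m$ is a positive integer, and $|\alpha|\ne|\beta|$. The harmonics $\pm m$ undergo the same Hankel transform, so the two waves have equal intensities for every $t$. We call $g_1$ a *symmetric vortex* and $g_2$ its *mirror image*. Examples of this kind are due to Gori, Santarsiero, and Guattari⁶; see also Pineau, Ramos, and Taylor.⁷

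The earlier results known to us do not decide whether other ambiguities exist. Teague's transport of intensity equation⁸ concerns infinitesimally close planes, and the uniqueness theorem of Gureyev, Roberts, and Nugent⁹ for it requires an intensity without zeros. For waves with vortices, Allen *et al.*¹⁰ concluded that at least three images are needed. A single image has nontrivial ambiguities only when the wave factorizes; this is rare, but it does happen.¹¹ In one dimension Jaming¹² recovered every band-limited wave from an infinite discrete set of planes, and Fang and Hou¹³ showed that without a band limit no finite set suffices.

We show that, for wavefunctions that are real analytic on the closed diaphragm, *the pairs (2) and the constant phase are the only ambiguities of two exposures*, whatever the two values of the defocusing. The precise statement, with its extension to smooth wavefunctions, is Theorem 1.

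We start from Hoenders's observation that the behavior of $g$ at the rim limits the flipping of zeros. It implies that in one of the two planes any two solutions differ by a rational factor. In the other plane we obtain an approximate transport of intensity equation, which we follow to distant *complex* points of the image plane. There we use scaling limits of plurisubharmonic functions, in the manner of Hörmander and Sigurdsson,¹⁴ to force the common factor of the two solutions to be rotationally symmetric. A calculation with the waves diffracted at the rim completes the proof.

## EDGE WAVES AND THE FLIPPING OF ZEROS

We write $x=r(\cos\theta,\sin\theta)$ and $f^*(x)=\overline{f(\bar x)}$. On a formal series the star conjugates the coefficients. *Smooth* means $C^\infty$ on the closed unit disc, and *flat* means vanishing with all derivatives. In estimates, $C$ and $c$ denote positive constants.

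Let $g$ be smooth and $\theta$ real. Integration along chords turns (1) into $\int_{-1}^1e^{iru}(1-u^2)^{1/2}\,\Gamma(u,\theta,t)\,du$, with $\Gamma$ of class $C^\infty$. We subtract from $\Gamma$ a polynomial matching it to high order at $u=\pm1$, and use Hankel's expansion of the Bessel functions. For $\operatorname{Re}r\ge0$ this gives

$$h\sim e^{-it}r^{-1/2}\big(EA+E^{-1}\tilde A\big),\qquad E=e^{i(r-\pi/4)},\qquad \tilde A(r,\theta,t)=A(-r,\theta+\pi,t). \tag{3}$$

The *edge series* $A$ is a formal series in $r^{-1},r^{-2},\dots$. Truncating it late enough makes the error $O(e^{|\operatorname{Im}r|}|r|^{-n})$ for any given $n$. The coefficient of $r^{-j-1}$ is a nonzero multiple of $\partial_\rho^jg$ at the rim point $\phi=\theta$, plus a combination of the lower radial derivatives and their angular derivatives. Thus $A$ vanishes on an arc exactly when $g$ is flat there.

From $ih_t+\Delta h=0$ we obtain

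$$i(A_t+2A_r)+A_{rr}+r^{-2}\big(A_{\theta\theta}+\tfrac14A\big)=0. \tag{4}$$

Consider an arc on which $A=a_0r^{-\lambda}(1+a_1/r+\cdots)$ with $a_0\ne0$. By (4), $a_0$ is independent of $t$ and $\partial_ta_1=2\lambda>0$. If $uA$ is a second solution of (4), and $u-\text{const}=O(r^{-k})$ at $t=0$, then (4) also gives

$$u(r,\theta,t)=u(r-2t,\theta,0)+O(r^{-k-2}). \tag{5}$$

Until Theorem 1 is proved we make the following assumption.

**(H)** *The functions $g_1,g_2$ are smooth and linearly independent, $g_1$ is flat at neither end of some diameter, and $|h_1|=|h_2|$ in two different planes.*

Separating the oscillating and nonoscillating terms of $|h_j|^2$, we find in each of the two planes

$$A_1\tilde A_1^*=A_2\tilde A_2^*, \tag{6a}$$

$$A_1A_1^*+\tilde A_1\tilde A_1^*=A_2A_2^*+\tilde A_2\tilde A_2^*. \tag{6b}$$

By (H) and (6a) there is a closed arc $J$ on which the leading coefficients of $A_j$ and $\tilde A_j$ have no zeros. We shrink $J$ whenever convenient.

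**Lemma 1:** *The two planes may be labeled $t=0$ and $t=T\neq0$ in such a way that*

$$h_1=p\,h_3,\qquad h_2=p^*h_3\qquad\text{at }t=0. \tag{7}$$

*Here $p$ is a polynomial prime to $p^*$, and $h_3$ is the wave (1) of a smooth function $g_3$. The limit of $p^*/p$ as $r\to\infty$ is a nonconstant function of $\theta$.*

*Proof:* Since $\partial_ta_1=2\lambda$, the second coefficient of $A_1A_2^*/(\tilde A_1\tilde A_2^*)$ changes with $t$ at a nonzero constant rate. Hence in one of the two planes the series $A_1A_2^*-\tilde A_1\tilde A_2^*$ is nonzero for uncountably many $\theta\in J$. Absorbing a radial phase factor in the $g_j$, we call that plane $t=0$.

This series is the determinant of the equations $h_1=h_2^*=0$, regarded by (3) as linear equations for $E$ and $E^{-1}$. So for those $\theta$ the functions $h_1$ and $h_2^*$ of $r$ have only finitely many common zeros. (For $\operatorname{Re}r\le0$, use $\theta+\pi$.) The quotient $U=h_2/h_1=h_1^*/h_2^*$ therefore has finitely many poles on each such line, and finitely many zeros because $UU^*=1$. By Hadamard's theorem it is a rational function times $e^{i\gamma r}$ with $\gamma$ real. On the imaginary axis, (3) shows that $\gamma=0$.

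For some $n$ and infinitely many $u$, there are thus polynomials $P,Q$ of degree at most $n$, not both zero, with $P(\xi)h_2(\xi,u\xi)=Q(\xi)h_1(\xi,u\xi)$. Comparison of powers of $\xi$ gives a linear system for their coefficients whose entries are polynomials in $u$. Its maximal minors vanish for infinitely many $u$, hence identically. So it has a nonzero solution rational in $u$, and $U$ is rational in $x$. Since $UU^*=1$, we can write $U=p^*/p$ in lowest terms.

The function $h_1/p$ is entire. It is therefore the transform of a square integrable function $g_3$ supported in the closed disc.¹⁵ The ideal generated by $p$ and $p^*$ contains a nonzero polynomial in $x_1$ alone and one in $x_2$ alone, and hence an elliptic polynomial $e$. Thus $e(i\nabla)g_3$ consists of a smooth function on the disc and multiple layers on the rim with smooth densities. The rim is noncharacteristic. Solving term by term in powers of $1-\rho$ and using Borel's lemma, we find a distribution $g'$ of the same kind with $e(i\nabla)(g_3-g')\in C^\infty(\mathbb R^2)$. By elliptic regularity $g_3-g'\in C^\infty(\mathbb R^2)$. Being square integrable, $g_3$ contains no layers, so it is smooth.

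Suppose finally that the limit of $U$ is constant. We may take it to be 1. Then $U=1+i\gamma(\theta)r^{-k}+\cdots$ with $k\ge1$ and $\gamma$ real and not identically zero. The series $u=A_2/A_1$ equals $U=\tilde U$ at $t=0$. By (5), at $t=T$ we have $u=U(r-2T)$ and $\tilde u=U(r+2T)$, up to $O(r^{-k-2})$. Hence

$$u\tilde u^*=1+4ikT\gamma\,r^{-k-1}+\cdots, \tag{8}$$

which contradicts (6a). ∎

By (7) we may assume that the leading coefficients of $A_3$ and $\tilde A_3$ also have no zeros on $J$.

## A TRANSPORT RELATION AT COMPLEX POINTS

Put $K=h_3(\cdot,T)$ and $N=KK^*$. These functions are entire, and $|K|\le Ce^{|\operatorname{Im}x|}$. We now let both $r$ and $\zeta=e^{i\theta}$ be complex, and write

$$z=x_1+ix_2=r\zeta,\qquad z'=x_1-ix_2=r/\zeta,\qquad D_r=r\partial_r,\qquad D_\zeta=\zeta\partial_\zeta.$$

Let $P^\pm=x\pm2iT\nabla$. By (7), $h_1=p(P^+)K$ and $h_2=p^*(P^+)K$ at $t=T$. The expression $h_1h_1^*-h_2h_2^*$ is bilinear and antisymmetric in $p,p^*$. So for every basis $a,b$ of their complex span,

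$$a(P^+)K\cdot b(P^-)K^*-b(P^+)K\cdot a(P^-)K^*=0. \tag{9}$$

The components of $P^\pm$ corresponding to $z$ and $z'$ are $z[1\pm2iTr^{-2}(D_r-D_\zeta)]$ and $z'[1\pm2iTr^{-2}(D_r+D_\zeta)]$. Therefore a monomial $\mu$ of degree $d$ in $z,z'$ satisfies

$$\mu(P^\pm)=\mu\sum_{j=0}^d(\pm2iTr^{-2})^j\,q_{\mu,j}(D_r,D_\zeta). \tag{10}$$

Here $q_{\mu,j}$ is a polynomial of degree $j$ with constant coefficients, in which $D_r^j$ has the coefficient $\binom dj$. The term $j=1$ equals $\pm iT(\Delta\mu+2\nabla\mu\cdot\nabla)$.

Let $\|a\|$ be the sum of the moduli of the monomials of $a$ at the point considered. Define

$$V=bD_ra-aD_rb,\qquad W=bD_\zeta a-aD_\zeta b,$$

$$\Lambda=1+\max\big\{|D^jK/K|^{1/j},\ |D^jK^*/K^*|^{1/j}\big\},$$

where $D^j$ runs over the products of $j$ factors $D_r,D_\zeta$ with $1\le j\le\deg p$.

Insert (10) into (9). The terms of order zero in $T$ cancel. Those of order one equal $2iTr^{-2}[D_r(VN)-D_\zeta(WN)]$. Those of order $j\ge2$ are at most $C\|a\|\,\|b\|\,|N|(\Lambda/|r|^2)^j$. Hence, for $|r|\ge1$,

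$$|D_r(VN)-D_\zeta(WN)|\le C\|a\|\,\|b\|\,|N|\,\min\big(\Lambda,\ \Lambda^2|r|^{-2}\big). \tag{11}$$

Where $\Lambda>|r|^2$ this inequality follows directly from the definition of $\Lambda$.

The size of $\Lambda$ is controlled by a standard estimate for logarithmic derivatives.

**Lemma 2:** *Let $\Omega'$ be relatively compact in a domain $\Omega\subset\mathbb C^2$, and let $1\le q<2$. If $f$ is holomorphic in $\Omega$ and $L=1+\int_\Omega\big|\ln|f|\big|$, then for every derivative of order $j\ge1$ the function $|\partial^jf/f|^{1/j}$ has norm at most $CL$ in $L^q(\Omega')$. The constant is independent of $f$.*

*Proof:* In one variable the Poisson–Jensen formula gives

$$|f^{(j)}/f|^{1/j}\le C\Big(L+\sum|\xi-\xi_n|^{-1}\Big),$$

where the sum runs over at most $CL$ zeros. This proves the estimate in that case. In two variables every derivative of order $j$ is a linear combination of directional derivatives of order $j$. Apply the one-variable estimate on parallel discs and integrate its $q$th power. The result is bounded by $CL^q$, because $\ln|f|$ has local $L^q$ norm at most $CL$.¹⁶ ∎

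A *cell of slope $s$* is a set

$$M^{-1}<|r|/R<M,\qquad M^{-1}<|\zeta|/R^s<M,$$

where $M$ is arbitrary but fixed and $R\to\infty$. Integrals refer to Lebesgue measure in $\ln r$ and $\ln\zeta$, and constants are uniform for bounded $s$.

By Cauchy's inequality for one nonzero Taylor coefficient, the maximum of $\ln|K|$ on each torus of a cell is at least $-C\ln R$. Suppose that $\ln|K|$ and $\ln|K^*|$ are at most $L$ on a cell, where $L\ge R$. Compactness¹⁶ and Lemma 2 then give, on every smaller cell,

$$\int\big|\ln|K|\big|+\int\big|\ln|K^*|\big|\le CL,\qquad \int\Lambda^q\le CL^q\quad(1\le q<2). \tag{12}$$

## THE GROWTH OF THE COMMON FACTOR

Give $r^i\zeta^j$ the degree $i+js$. This defines, for each rational function $f$, a degree $\deg_sf$ and a *leading part at slope $s$*. The degree is continuous and piecewise linear in $s$, and $D_r,D_\zeta$ do not raise it. The Remez inequality,¹⁷ applied to the denominator, shows that for fixed $\eta>0$,

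$$|f|\le R^{\deg_sf+\eta} \tag{13}$$

on a cell of slope $s$, outside a set of measure at most $CR^{-c\eta}$.

By Lemma 1 the leading part of $a/b$ at slope 0 is a nonconstant rational function of $\zeta^2$. We choose the basis so that this function is asymptotic to $\zeta^\kappa$ as $\zeta\to\infty$, with $\kappa>0$. Put

$$B_s=1+|zz'|^{1/2}+(|z|+|z'|)^{1/(1+s)}.$$

**Lemma 3:** *After a suitable real translation of the origin of $x$, the following hold for every $s>0$: the leading part of $a/b$ at slope $s$ is $\zeta^\kappa$, and*

$$\ln|K|\le C_sB_s\qquad\text{on }\mathbb C^2. \tag{14}$$

Such a translation multiplies all the $g_j$ by $e^{ix_0\cdot y}$, and so preserves (H).

*Proof:* The leading part is $\zeta^\kappa$ for small $s>0$. Let $\sigma_*$ be the first positive slope at which it is not, with $\sigma_*=\infty$ if there is none. A finite $\sigma_*$ is rational.

Fix a positive rational $\sigma=k/l\le\sigma_*$ in lowest terms, and put $w=\zeta^lr^{-k}$. The leading part at slope $\sigma$ is $\zeta^\kappa F(w)$, where $F$ is rational and $F(0)=1$. The function $F$ is nonconstant exactly when $\sigma=\sigma_*$. Define

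$$\epsilon(w)=\frac{D_r(\zeta^\kappa F)}{D_\zeta(\zeta^\kappa F)}=\frac{-kwF'}{\kappa F+lwF'},\qquad \frac{wG'}{G}=\frac{\epsilon}{l+k\epsilon},\qquad G(0)=1. \tag{15}$$

Then $\Phi=rG(w)$ is annihilated by $D_\zeta-\epsilon D_r$.

*(i) The transport estimate.* For $0\le s\le\sigma$ the leading part of $a/b$ depends on $\zeta$, so $\deg_sW=\deg_s(ab)$. Moreover $\deg_s(V/W-\epsilon)<0$. Indeed, for $s<\sigma$ both terms have negative degree, and for $s=\sigma$ their parts of degree zero agree. By continuity this degree has a negative upper bound on $[0,\sigma]$.

Take a cell of such a slope on which (12) holds with $R\le L\le CR^{3/2}$, and remove fixed neighborhoods of the poles of $\epsilon$. By (11) and (13), outside a set of measure $CR^{-c\eta}$,

$$|(D_\zeta-\epsilon D_r)\ln N|\le CR^{\eta}\big(R^{-c}\Lambda+1+\Lambda^{3/2}R^{-1}\big).$$

On the exceptional set we use the bound $C\Lambda$ and Hölder's inequality. Choosing $\eta$ small, we obtain $c_*\in(0,1)$, independent of the slope, such that

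$$\int|(D_\zeta-\epsilon D_r)\ln N|\le CLR^{-c_*}. \tag{16}$$

*(ii) Integration from the real angles.* For $\theta\in J$, (3) gives $\ln|N|=2|\operatorname{Im}r|+O(\ln R)$ outside a strip $|\operatorname{Im}r|\le C\ln R$. The upper bound also holds inside the strip. The subharmonic mean value inequality, on discs centered on the edge of the strip, gives the lower bound there in the mean.

Where $|w|$ is small, $(\ln\Phi,\ln\zeta)$ are coordinates with bounded distortion. In them $D_\zeta-\epsilon D_r$ is differentiation with respect to $\ln\zeta$ at fixed $\Phi$. Also $\Phi=r+O(1)$ on $J$.

Suppose that (16) holds for all slopes in $[0,s']$, where $s'\le\sigma$. It bounds both real derivatives of $\ln|N|$ with respect to $\ln\zeta$. Integrating from $J$ through $O(\ln R)$ cells, we get

$$\int\Big|\ln|N|-2|\operatorname{Im}\Phi|\Big|\le CLR^{-c_*}\ln R \tag{17}$$

on the part of each of these cells where $|w|$ is below a fixed small constant.

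*(iii) Minimal type on the lines $z=\text{const}$ and $z'=\text{const}$.* At slope 0 we can take $L=CR$. Let $v_1,v_2$ be limits in $L^1_{\rm loc}(\mathbb C^2)$ of $R^{-1}\ln|K(Rx)|$ and $R^{-1}\ln|K^*(Rx)|$ along a common subsequence.¹⁶ They are plurisubharmonic and at most $|\operatorname{Im}x|$. By (17), $v_1+v_2=2|\operatorname{Im}r|$.

For $\operatorname{Im}r>0$ both are therefore pluriharmonic, and

$$|v_1-\operatorname{Im}r|\le|\operatorname{Im}x|-\operatorname{Im}r=O\big((\operatorname{Im}\theta)^2\big).$$

A harmonic function of $\theta$ that vanishes to second order on the real axis is zero. So every limit equals $|\operatorname{Im}r|$, and Hartogs's lemma gives

$$\ln|K(x)|\le|zz'|^{1/2}+o(|x|). \tag{18}$$

*(iv) Proof of (14) for $s\le\sigma$.* The estimate holds for $s=0$. Assume it for $s$, and put $s'=\min(\sigma,s+c_*/2)$. On cells with slope in $[0,s']$ we can take $L=CR^{1+c_*/2}$, so the right side of (17) is $o(R)$. By the mean value inequality,

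$$\ln|N|\le C|r|\qquad\text{for }1\le|\zeta|\le c|r|^{s'}\text{ and large }|r|.$$

For larger $|\zeta|$, keep $|z|$ fixed, increase $|z'|$ until this region is reached, and use the maximum principle. For $|\zeta|\le1$, use $N=N^*$. It follows that $\ln|N|\le CB_{s'}$ everywhere.

To pass from $N$ to $K$ we use a fact in one variable. Let $f=f_0\xi^j+\cdots$ be of minimal exponential type and divide an entire function whose first nonzero Taylor coefficient is $n_0$. Suppose the logarithm of the modulus of the latter function is at most $\omega(|\xi|)$, a positive combination of finitely many powers with fixed exponents in $[0,1)$. By Hadamard's theorem $f=f_0\xi^j\prod(1-\xi/\xi_n)$. If $\mathcal N$ is the integrated counting function of the $\xi_n$, Jensen's formula gives

$$\ln\left|\frac{f(\xi)}{f_0\xi^j}\right|\le\int_0^\infty\frac{|\xi|\,\mathcal N(u)}{(u+|\xi|)^2}\,du\le C\Big(\omega(1+|\xi|)+\ln^+\frac1{|n_0|}\Big). \tag{19}$$

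Let $K_0(z)$ and $N_0(z)$ be the first nonzero coefficients of $K$ and $N$ in powers of $z'$. Then $K_0$ divides $N_0$, and by (18) it has minimal type. Cauchy's inequality and (19) show that $\ln|N_0|$ and $\ln|K_0|$ are at most $C(1+|z|)^{1/(1+s')}$. By the minimum modulus theorem,¹⁸ every large dyadic annulus contains a circle on which $\ln|N_0|\ge-C|z|^{1/(1+s')}$. For $z$ on these circles apply (19) to $K$ as a function of $z'$, and then use the maximum principle in $z$. This gives (14) for $s'$. Finitely many steps reach $\sigma$.

*(v) The first exceptional slope.* Suppose that $\sigma=\sigma_*<\infty$. By (14) the functions $R^{-1}\ln|N(R^{1+\sigma}z,R^{1-\sigma}z')|$ are locally uniformly bounded above on $\mathbb C^2$. The scaling leaves $w$ unchanged. By (17) a subsequence converges to a plurisubharmonic function $v$ with

$$v=2|\operatorname{Im}\,(rG(w))| \tag{20}$$

for small $|w|$. By (16), $(D_\zeta-\epsilon D_r)v=0$ away from the poles of $\epsilon$. As $v$ is real, it is locally a function of $\Phi$ alone.

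Now $G$ continues analytically along every path that avoids a certain finite set, and (20) persists along the path for all $r$. Any two branches of $G$ therefore agree up to sign, so $G^2$ is single valued.

The rotations $(r,\zeta)\mapsto(e^{ilu}r,e^{iku}\zeta)$ preserve $w$, $|z|$, and $|z'|$. Hence (20) shows that $|rG(w)|$ is bounded on bounded subsets of $\mathbb C^2$. So $G^2$ is entire, and by Cauchy's inequalities each term $r^2w^j$ occurring in $r^2G^2$ stays bounded as $z'\to0$. The exponent of $z'$ in that term is $1-j(k+l)/2$. Since $F$ is nonconstant, so is $G$, and a term with $j\ge1$ occurs. For any such term $j=k=l=1$.

Thus $\sigma_*=1$, $w=1/z'$, and $G^2=1+\gamma/z'$ for some constant $\gamma$. Equation (15) gives $F=G^{-\kappa}$, so the leading part of $a/b$ at slope 1 is $[z/(z'+\gamma)]^{\kappa/2}$.

Take $z+\bar\gamma$ and $z'+\gamma$ as new coordinates. This is a real translation. It leaves the leading parts at slopes below 1 unchanged and makes the one at slope 1 equal to $\zeta^\kappa$. In the new coordinates $\sigma_*>1$, so the argument just given shows that $\sigma_*=\infty$. Step (iv) now applies to every rational $\sigma>0$. ∎

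## THE ZEROS OF THE COMMON FACTOR

From now on the origin is the one given by Lemma 3.

**Lemma 4:** *The function $W$ is independent of $\zeta$, and there is an integer $\nu$ such that $e^{-i\nu\theta}A_3$ is independent of $\theta$.*

*Proof:* On cells of large slope $s$, the polynomials $a,b$ are dominated by monomials $\hat a,\hat b$. The other monomials are smaller by a factor $O(R^{-2})$, because the powers of $r$ that accompany a given power of $\zeta$ have equal parity. By Lemma 3, $\hat a/\hat b=\zeta^\kappa$. So $\hat a$ and $\hat b$ have the same degree in $x$, and

$$W=\kappa\hat a\hat b\,\big(1+O(R^{-2})\big),\qquad |V|+|D_rV|\le CR^{-2}|\hat a\hat b|. \tag{21}$$

Let $n_s(r)$ be the number of zeros of $\zeta\mapsto WN$ in the annulus $R^{-s}\le|\zeta|\le R^s$. Let $\Sigma$ be a sector $M^{-1}<|r|/R<M$, $|\arg r-\pi/2|<\omega$, with any fixed $\omega<\pi/2$. The modulus of $WN$ is invariant under $(r,\zeta)\mapsto(-\bar r,-1/\bar\zeta)$. The argument principle, averaged over the radii, therefore gives

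$$\int_\Sigma n_s\le C\int|D_\zeta\ln(WN)|. \tag{22}$$

The right side is integrated over the part of a cell of slope $s$ with $r\in\Sigma$. By (11) and (21) its integrand is at most $C\Lambda^qR^{2-2q}$. Lemma 3 allows $L=CR$ in (12). With $q=39/20$ we obtain

$$\int_\Sigma n_s\le CR^{1/20}. \tag{23}$$

We next improve this to $o(1)$. For $r\in\Sigma$, factor out the zeros $\zeta_j$ of $K$ in the annulus:

$$e^{ir}K=\gamma\,\zeta^\nu e^{\chi(\zeta)}\prod_{|\zeta_j|\ge1}(1-\zeta/\zeta_j)\prod_{|\zeta_j|<1}(1-\zeta_j/\zeta). \tag{24}$$

Here $\nu$ is an integer and $\chi$ is a Laurent series without constant term. All quantities depend on $r$.

Let $\mu_s(r)$ be the integral of $\big|\ln|K|\big|$ over the two annuli $R^s/2<|\zeta|^{\pm1}<R^s$. By (12), $\int_\Sigma\mu_s\le CR$. On some circle in each of them, the Fourier coefficients of $\operatorname{Re}\chi$ are $O(\mu_s+n_s)$. Solving for the Laurent coefficients of $\chi$, we get

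$$|\chi|\le C(\mu_s+n_s)R^{-s}\max(|\zeta|,|\zeta|^{-1})\qquad\text{for }|\zeta|^{\pm1}\le R^s/4. \tag{25}$$

On $J$, by (3), $\ln|e^{ir}K|=O(\ln R)$ and the argument of $K$ has bounded oscillation. Comparing arguments and mean values on $J$ in (24) gives

$$|\nu|\le C\big(1+n_s+\sup\nolimits_J|\chi|\big),\qquad \big|\ln|\gamma|\big|\le C\big(\ln R+n_s+\sup\nolimits_J|\chi|\big).$$

Use these bounds and (23)–(25) with $s+2$ in place of $s$. On the part of a cell of slope $s$ with $r\in\Sigma$ they yield

$$\int\big|\ln|e^{ir}K|\big|\le CR^{1/20}\ln R.$$

The same holds for $K^*$. Define $\hat\Lambda$ as $\Lambda$ was defined, but with $e^{ir}K$ and $e^{ir}K^*$. After shrinking the cell and the sector, Lemma 2 gives $\int\hat\Lambda^{3/2}\le CR^{1/10}$.

Consider a point where $\hat\Lambda\le R^{1/2}$, and divide (9) by $\hat a\hat bN$. The terms of order at least three in $T$ are $O(R^{-3})$. In the terms of order two we may replace $a,b$ by $\hat a,\hat b$, each $D_r$ by $-ir$, and each $D_\zeta$ by 0, and keep only the highest power of $r$. The error is $O(R^{-5/2})$. By (10) what is kept depends only on the degrees of $\hat a$ and $\hat b$. These are equal, so it cancels by antisymmetry. With (21) we obtain $|D_\zeta\ln(WN)|\le CR^{-1/2}$ at such a point.

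At the remaining points $|D_\zeta\ln(WN)|\le C\hat\Lambda\le C\hat\Lambda^{3/2}R^{-1/4}$. So the right side of (22) tends to zero. For every large $s$ and all large $R$ there is therefore an $r\in\Sigma$ with $n_s(r)=0$ and $\mu_s(r)\le CR$.

If $W$ contained two different powers of $\zeta$, it would have a root of modulus between two fixed powers of $R$. This is now excluded. As $W$ is a constant multiple of a function that is real for real $r,\theta$, the single power it contains is $\zeta^0$.

For the same values of $r$, (24) and (25) give $e^{ir}K=\gamma e^{i\nu\theta}\big(1+O(R^{1-s})\big)$ for all real $\theta$. The leading term of (3) on $J$ fixes $\nu$. Since $s$ is arbitrary, the whole edge series at $t=T$ is a multiple of $e^{i\nu\theta}$. By (4) this holds for every $t$. ∎

## THE POSSIBLE SOLUTIONS OF THE PROBLEM WITH TWO EXPOSURES

**Theorem 1:** *Let $g_1$ and $g_2$ be $C^\infty$ on the closed unit disc, and suppose that $g_1$ is flat at neither end of some diameter. Suppose that $|h_1(x,t)|=|h_2(x,t)|$ for all real $x$ and two different real values of $t$. Then one of the following holds.*

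1. *$g_2=cg_1$ for a constant $c$ with $|c|=1$.*
2. *$g_1$ and $g_2$ differ from a pair (2) by functions that are flat on the whole rim.*

*If $g_1$ is real analytic on the closed disc, then in the second case $g_1,g_2$ are exactly a pair (2).*

A nonzero real analytic $g_1$ is nowhere flat, so for it the condition on the diameter is automatic.

*Proof:* If $g_1,g_2$ are linearly dependent, the first case holds. Otherwise (H) holds and the lemmas apply.

*(i) Two harmonics.* By Lemma 4 the Wronskian $p^*p_\theta-pp_\theta^*$ is independent of $\theta$. Fix $r$ at which it is not zero. Then $p$ and $p^*$ have no common zero with $\zeta\ne0$, and $p_{\theta\theta}/p=p^*_{\theta\theta}/p^*$. This rational function of $\zeta$ has no poles with $\zeta\neq0$, and it is bounded at 0 and $\infty$. So it is a constant, necessarily $-m^2$ with $m$ a positive integer. The same $m$ occurs for infinitely many $r$, whence

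$$p=p_+(r)e^{im\theta}+p_-(r)e^{-im\theta}.$$

A substitution $(h_1,h_2)\mapsto(\alpha h_1+\beta h_2,\ \bar\beta h_1+\bar\alpha h_2)$ with $|\alpha|\ne|\beta|$ preserves equality of intensities and replaces $p$ by $\alpha p+\beta p^*$. By the last assertion of Lemma 1, such a substitution makes $p_+$ monic and $\deg p_-<\deg p_+$.

*(ii) One harmonic.* By Lemma 4 and (4),

$$A_j=A_j^+(r,t)\,e^{i(\nu+m)\theta}+A_j^-(r,t)\,e^{i(\nu-m)\theta},\qquad j=1,2.$$

At $t=0$ we have $A_2^+/A_1^+=\gamma$ and $A_1^-/A_2^-=\gamma^*$, where $\gamma=p_-^*/p_+$ is an even rational function vanishing at infinity. The coefficient of $e^{2im\theta}$ in (6a) gives

$$(A_2^+/A_1^+)(r)=(A_1^-/A_2^-)^*(-r).$$

At $t=T$ this reads, by (5), $\gamma(r-2T)=\gamma(r+2T)+O(\gamma\,r^{-2})$. That is impossible unless $\gamma=0$. Hence $p_-=0$.

*(iii) Proof that $\nu=0$.* Write $A_1^+=I_1^{1/2}e^{iS_1}$ and $A_2^-=I_2^{1/2}e^{iS_2}$ with real formal series. Let $\mathcal D=\partial_t+2\partial_r$, and let primes denote $\partial_r$. Equation (4) becomes

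$$\mathcal D\ln I_j=-2S_j''-2S_j'(\ln I_j)',\qquad \mathcal DS_j=-S_j'^2+\frac{(I_j^{1/2})''}{I_j^{1/2}}-\frac{(\nu\pm m)^2-\frac14}{r^2},$$

with the upper sign for $j=1$. Here $S_j'=O(r^{-2})$, with a coefficient of $r^{-2}$ independent of $t$, and $\mathcal D\ln I_j=O(r^{-3})$.

Put $S=S_2-S_1$, $H=\ln(I_2/I_1)$, and $\delta=-4\nu m$. At $t=0$ we have $H=0$ and $e^{iS}=p_+^*/p_+$, so $S$ is even in $r$ and $O(r^{-2})$. It follows that $S=O(r^{-2})$ and $H=O(r^{-4})$ for all $t$. For a certain constant $c_0$,

$$\mathcal DS=-\delta r^{-2}+c_0r^{-2}S'+O(r^{-6}),\qquad \mathcal DH=-2S''-2S'(\ln I_1)'+O(r^{-7}). \tag{26}$$

At $t=T$, (6a) says that $S$ is even and $H$ is odd, and (6b) says that $I_2-I_1$ is odd. Write $S(r,T)=c_2r^{-2}+c_4r^{-4}+O(r^{-6})$. The first equation (26) gives

$$S(r-2u,T-u)=\frac{c_2}{r^2}+\frac{c_4}{r^4}+\frac{\delta u}{r(r-2u)}+\frac{c_0(2c_2u+\delta u^2)}{r^5}+O(r^{-6}).$$

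At $u=T$ this must be even in $r-2T$. The coefficient of $(r-2T)^{-3}$ gives $c_2=-\delta T/2$, so the term containing $c_0$ vanishes there. The coefficient of $(r-2T)^{-5}$ then gives $c_4=\delta T^3$. Consequently

$$\Psi(r):=\int_0^TS(r-2u,T-u)\,du=\tfrac23\delta T^3r^{-3}+2\delta T^4r^{-4}+O(r^{-5}).$$

Let $I_1(r,T)$ be proportional to $r^{-2\lambda}(1+c_1/r+\cdots)$, where $\lambda$ is a positive integer. Along the characteristics of $\mathcal D$, the series $(\ln I_1)'$ is constant up to $O(r^{-4})$. The second equation (26) therefore gives

$$\begin{aligned}H(r,T)&=-2\Psi''-2\Psi'(\ln I_1)'+O(r^{-7})\\&=-8(\lambda+2)\,\delta T^3r^{-5}-4\delta T^3\big[(8\lambda+20)T+c_1\big]r^{-6}+O(r^{-7}).\end{aligned} \tag{27}$$

Suppose that $\delta\ne0$. Both $H$ and $I_2-I_1=I_1\big(H+O(r^{-10})\big)$ are odd, and $H$ begins with $r^{-5}$. This forces $c_1=0$. But then the coefficient of $r^{-6}$ in (27) is not zero, which contradicts the oddness of $H$. Hence $\delta=0$, that is, $\nu=0$.

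*(iv) Conclusion.* Now $A_1^+$ and $A_2^-$ satisfy the same equation. The argument leading to (8) applies to their quotient and shows that $p_+^*=p_+$. Since $p$ is prime to $p^*$, we get $p=z^m$. Undoing the substitution of step (i), we have $p=r^mY(\theta)$ with $Y$ as in (2).

Because $\nu=0$, $g_3$ differs from its angular mean $g_0(\rho)$ by a function flat on the rim. Inside the disc $g_1=p(i\nabla)g_3$ and $g_2=p^*(i\nabla)g_3$, while

$$p(i\nabla)g_0=fY,\qquad p^*(i\nabla)g_0=f\,\overline Y,\qquad f=(i\rho)^m(\rho^{-1}\partial_\rho)^mg_0.$$

Undoing the translation and the radial phase factor gives the second case.

Finally let $g_1$ be real analytic. In the centered coordinates $(Y\partial_\phi-Y')g_1$ is analytic for $0<\rho\le1$ and flat on the rim, so it vanishes. Thus $g_1=f_1(\rho)Y(\phi)$ exactly. At $t=0$ we have $h_2=h_1\overline Y/Y$, which is the transform of $f_1\overline Y$. ∎

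## APPLICATION TO MICROSCOPY

Let the object $\psi$ be a nonzero function or distribution of bounded support in the plane. Let the aberrations be described by a known real polynomial $\mathcal W$. The wavefunction in the Fraunhofer plane is

$$g(y)=e^{i\mathcal W(y)}\int e^{-ix\cdot y}\psi(x)\,dx. \tag{28}$$

This function is entire, and its values on the diaphragm determine $\psi$. Theorem 1 therefore applies to any two such objects.

**Corollary:** *Two exposures at any two different values of the defocusing determine $\psi$, among objects of bounded support, up to a constant phase, unless (28) is a symmetric vortex. In that case there is at most one further solution up to a constant phase.*

For the last assertion, note that a symmetric vortex determines its $x_0$, since $e^{ix_0\cdot y}$ is rational in $e^{i\phi}$ only for $x_0=0$. It then determines $Y$ up to a factor, and hence its mirror image up to a constant phase.

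The exception is easy to exclude. A continuous symmetric vortex vanishes at $y=0$. So *every object of bounded support with $\int\psi\ne0$ is determined by two exposures* up to a constant phase, however strongly it scatters and however many vortices its images contain.

A symmetric vortex also satisfies $|g(y)|=|g(-y)|$. One pair of opposite points with different intensities is therefore enough for uniqueness as well. On the rim this is the two-dimensional counterpart of the condition $|g(1)|\ne|g(-1)|$ used by Hoenders.³

## DISCUSSION

The number of exposures cannot be reduced, because $g(y)$ and its twin $\overline{g(-y)}$ give the same image at $t=0$. Nor do further defocused images help, since the pairs (2) have equal intensities in all planes. For real analytic wavefunctions in a circular diaphragm, two images thus distinguish exactly the same waves as the complete focal series.

This does not conflict with the practical need for more images reported by Allen *et al.*¹⁰ Our proof uses the sharp edge of the diaphragm and exact data. It gives neither a stability estimate nor an algorithm.

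Theorem 1 requires both wavefunctions to be smooth up to the rim, and says nothing about solutions that are merely square integrable. For smooth wavefunctions that are not analytic, we have not decided whether the flat remainders in its second case must vanish.

---

¹ D. L. Misell, J. Phys. D **6**, L6 (1973).

² R. A. Gonsalves, Opt. Eng. **21**, 829 (1982).

³ B. J. Hoenders, J. Math. Phys. **16**, 1719 (1975).

⁴ A. Walther, Opt. Acta **10**, 41 (1963).

⁵ A. J. J. Drenth, A. M. J. Huiser, and H. A. Ferwerda, Opt. Acta **22**, 615 (1975); A. M. J. Huiser and H. A. Ferwerda, Opt. Acta **23**, 445 (1976).

⁶ F. Gori, M. Santarsiero, and G. Guattari, J. Opt. Soc. Am. A **10**, 673 (1993).

⁷ B. Pineau, J. P. G. Ramos, and M. A. Taylor, arXiv:2609.30511 (2026), Theorem C.

⁸ M. R. Teague, J. Opt. Soc. Am. **73**, 1434 (1983).

⁹ T. E. Gureyev, A. Roberts, and K. A. Nugent, J. Opt. Soc. Am. A **12**, 1942 (1995).

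¹⁰ L. J. Allen, H. M. L. Faulkner, K. A. Nugent, M. P. Oxley, and D. Paganin, Phys. Rev. E **63**, 037602 (2001).

¹¹ R. Barakat and G. Newsam, J. Math. Phys. **25**, 3190 (1984); A. M. J. Huiser and P. van Toorn, Opt. Lett. **5**, 499 (1980).

¹² Ph. Jaming, Appl. Comput. Harmon. Anal. **37**, 413 (2014).

¹³ X. Fang and S. Hou, arXiv:2612.01046 (2026).

¹⁴ L. Hörmander and R. Sigurdsson, Math. Scand. **65**, 308 (1989).

¹⁵ If $g\in L^2$ has compact support and its Fourier transform divided by a nonzero polynomial is entire, then the quotient is the transform of an $L^2$ function supported in the convex hull of the support of $g$. See L. Hörmander, *The Analysis of Linear Partial Differential Operators*, Vols. I and II (Springer, Berlin, 1983), Secs. 7.3 and 10.3.

¹⁶ A sequence of plurisubharmonic functions that is locally uniformly bounded above on a domain either tends to $-\infty$ locally uniformly, or has a subsequence converging to a plurisubharmonic function in $L^q_{\rm loc}$ for every finite $q$. If the limit is at most a continuous function $f$, then on each compact set the terms of the subsequence are at most $f+o(1)$ (Hartogs's lemma). See L. Hörmander, *Notions of Convexity* (Birkhäuser, Boston, 1994), Secs. 3.2 and 4.1.

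¹⁷ In a fixed bounded set, a polynomial of bounded degree whose largest coefficient has modulus 1 is smaller than $\delta$ in modulus only on a set of measure at most $C\delta^c$. See Yu. A. Brudnyi and M. I. Ganzburg, Math. USSR Izv. **7**, 345 (1973).

¹⁸ If $f\not\equiv0$ is entire and $\ln|f(z)|\le C(1+|z|)^\gamma$ with $\gamma>0$, then for every large $R$ there is a circle $|z|=R'$, with $R\le R'\le2R$, on which $\ln|f|\ge-C'R^\gamma$. See B. Ya. Levin, *Distribution of Zeros of Entire Functions* (Am. Math. Soc., Providence, 1964), Chap. I, Theorem 11.
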